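\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vb}{\overline{\mathcal{V}}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\bm{M}}
\newcommand{\x}{\bm{x}}
\newcommand{\hpsi}{\widehat{\psi}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}

\title{A short proof of the error estimate\\ for optimal Petrov-Galerkin operator networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Petrov-Galerkin Variationally Mimetic Operator Network (PG-VarMiON) of Charles et al.\ approximates the solution of a linear elliptic problem by integrating the data against learned weighting functions. The main theorem on this network bounds its error by a projection error, an error in the weighting functions, and a quadrature error. The original proof represents the discrete solutions through the inverse mass matrix and computes their distance with an auxiliary matrix identity. We show that these formulas are unnecessary. Testing the discrete error against itself, as in Strang's first lemma, gives the full estimate with the same constants in a few lines. The proof uses no auxiliary lemma, no inverse matrix and no orthogonal splitting of the error. It also applies to linearly dependent trial functions, and it yields a basis-independent estimate that can be smaller by a factor equal to the dimension of the trial space.
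\end{abstract}

\section{Introduction}

Operator networks approximate the map from the data of a partial differential equation (PDE) to its solution. Many of them, including DeepONets \cite{lu}, return a linear combination of finitely many basis functions. Their error is commonly divided into a part due to the basis and a part due to the coefficients. Lanthaler, Mishra and Karniadakis \cite{lanthaler} developed such an analysis for DeepONets, and Heinlein and Taraz \cite{heinlein} recently studied a discrete version based on an orthogonal splitting and a pseudoinverse. For networks modeled on the weak form of the PDE, such as VarMiONs \cite{patel} and Neural Green's Operators \cite{melchers}, the coefficients have a variational meaning.

The optimal Petrov-Galerkin method of Barrett and Morton \cite{barrett} pairs each trial function with a weighting function, chosen so that the discrete solution is the best approximation in a prescribed norm. Charles et al.\ \cite{charles} introduced PG-VarMiON to learn these weighting functions from data. Their main result \cite[Theorem 3.1]{charles} shows that the network is close to optimal whenever the learned weighting functions and the quadrature rules are accurate.

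Their proof, which is the only one known to us, has five stages:
\begin{enumerate}
\item The squared error is split by orthogonality.
\item Both discrete solutions are expressed through the inverse $\M^{-1}$ of the mass matrix, and a separate result \cite[Lemma 3.1]{charles} turns their squared distance into a quadratic form in $\M^{-1}$.
\item This form is bounded using the spectrum of $\M^{-1}$.
\item The sum of squares is bounded by the square of a sum, and the Euclidean norm of the load error by its $1$-norm.
\item Each entry of the load error is estimated.
\end{enumerate}

In this note we keep the last stage and replace the first four by the triangle inequality and the one-line computation \eqref{eqn:energy}. The reason this works is that the inner products of both discrete solutions with the trial functions can be read off from their definitions. These inner products already control the error, so there is no need to solve for any coefficients.

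The device of testing with the discrete error is classical. It is the one used to prove Strang's first lemma \cite{strang}; see also \cite[Theorem 4.1.1]{ciarlet} and \cite[Chapter 27]{ern}. Evaluating an error through an adjoint solution is likewise classical, as in the Aubin-Nitsche argument \cite{nitsche}. Our contribution is to apply these ideas to PG-VarMiON, and we invoke neither result. The only non-elementary fact in the proof is the trace inequality, whose constant appears in the statement and which is used in the same way in \cite{charles}.

Section \ref{sec:problem} fixes the variational setting. Section \ref{sec:network} defines the network, proves the theorem and gives a refinement. Section \ref{sec:example} tests the estimates on a diffusion problem, and Section \ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

Let $\Omega\subset\mathbb{R}^d$ be a bounded Lipschitz domain whose boundary $\Gamma$ consists of a Dirichlet part $\Gamma_D$ and a natural part $\Gamma_\eta$. For some $r\geq1$, let $\V=\{w\in H^r(\Omega): w|_{\Gamma_D}=0\}$. We write $(\cdot,\cdot)$ and $(\cdot,\cdot)_{\Gamma_\eta}$ for the inner products of $L^2(\Omega)$ and $L^2(\Gamma_\eta)$. By the trace theorem \cite[Theorem 1.6.6]{brenner}, there is a constant $C_\Omega$, depending only on $\Omega$, such that
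\begin{equation}\label{eqn:trace}
\|w\|_{L^2(\Gamma)}\leq C_\Omega\|w\|_{H^1(\Omega)}\qquad\forall\ w\in H^1(\Omega).
\end{equation}

\subsection{Variational form}

Let $a(\cdot,\cdot)$ be the bounded, coercive bilinear form on $\V$ of a linear elliptic problem with fixed coefficients. It need not be symmetric. For a source $f\in L^2(\Omega)$ and a flux $\eta\in L^2(\Gamma_\eta)$, the weak solution $u\in\V$ satisfies
\begin{equation}\label{eqn:weak}
a(u,w)=\ell(w):=(f,w)+(\eta,w)_{\Gamma_\eta}\qquad\forall\ w\in\V.
\end{equation}
The same formula defines $\ell$ on all of $H^1(\Omega)$.

\subsection{Optimal Petrov-Galerkin formulation}

Errors are measured in the norm $\|\cdot\|_\dagger$ of an inner product $(\cdot,\cdot)_\dagger$ on $\V$. Let $\phi_1,\dots,\phi_N$ be a basis of a trial space $\Vb\subset\V$. The mass matrix $\M$ has entries $M_{ij}=(\phi_i,\phi_j)_\dagger$, and its smallest eigenvalue is $\lmin>0$.

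\begin{assumption}\label{as:psi}
There are weighting functions $\psi_1,\dots,\psi_N\in\V$ such that
\begin{equation}\label{eqn:adjoint}
a(w,\psi_i)=(w,\phi_i)_\dagger\qquad\forall\ w\in\V,\quad 1\leq i\leq N.
\end{equation}
\end{assumption}

In \cite[Assumption 2.1]{charles} it is required that $\phi_i=\mathcal{R}(\psi_i)$, where $a(w,z)=(w,\mathcal{R}(z))_\dagger$ for all $w,z\in\V$. This implies \eqref{eqn:adjoint}, so we assume nothing more. By the Lax-Milgram theorem, Assumption \ref{as:psi} holds whenever $\|\cdot\|_\dagger\leq C\|\cdot\|_{H^r(\Omega)}$ on $\V$, and hence for the $L^2$ and $H^1$ norms.

The optimal Petrov-Galerkin solution $\bar u\in\Vb$ is defined by
\begin{equation}\label{eqn:pg}
a(\bar u,\psi_i)=\ell(\psi_i),\qquad 1\leq i\leq N.
\end{equation}
By \eqref{eqn:weak} and \eqref{eqn:adjoint}, these equations read $(\bar u-u,\phi_i)_\dagger=0$. Thus $\bar u$ exists, is unique, and is the best approximation to $u$ in $\Vb$.

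\section{Petrov-Galerkin VarMiON}\label{sec:network}

We recall the construction in \cite{charles}. The data are sampled at the nodes of quadrature rules $\{(\x_k,\gamma_k)\}_{k=1}^{N_s}$ on $\Omega$ and $\{(\x^b_k,\gamma^b_k)\}_{k=1}^{N_b}$ on $\Gamma_\eta$. This replaces $\ell$ by the linear functional
\[
\ell_h(w)=\sum_{k=1}^{N_s}\gamma_k f(\x_k)w(\x_k)+\sum_{k=1}^{N_b}\gamma^b_k\eta(\x^b_k)w(\x^b_k).
\]
Let $\Nn_1,\dots,\Nn_N\in H^1(\Omega)$ be the output components of a neural network. Its parameters are arbitrary but fixed, and we omit them from the notation. The data and the $\Nn_j$ are understood to have values at the nodes where they are sampled. The PG-VarMiON solution and the learned weighting functions are
\begin{equation}\label{eqn:network}
\hat u=\sum_{j=1}^N\ell_h(\Nn_j)\,\phi_j,\qquad\qquad \hpsi_i=\sum_{j=1}^N M_{ij}\,\Nn_j .
\end{equation}

As in \cite[(3.18)]{charles}, convergence of the two rules with rates $\alpha$ and $\alpha_b$ means that they integrate $f\hpsi_i$ and $\eta\hpsi_i$ with errors of at most $C_i^fN_s^{-\alpha}$ and $C_i^\eta N_b^{-\alpha_b}$, respectively. The constants $C_i^f,C_i^\eta\geq0$ depend on the integrands and possibly their derivatives. Consequently,
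\begin{equation}\label{eqn:quad}
|(\ell-\ell_h)(\hpsi_i)|\leq C_i^fN_s^{-\alpha}+C_i^\eta N_b^{-\alpha_b}.
\end{equation}
All boundary terms are omitted when $\Gamma_\eta$ is empty.

\subsection{Theoretical analysis of PG-VarMiON}

Let $\E=\|u-\hat u\|_\dagger$ be the network error and $\E_{\bm\Phi}=\|u-\bar u\|_\dagger$ the projection error.

\begin{theorem}[{Charles et al.\ \cite[Theorem 3.1]{charles}}]\label{thm:error}
Let Assumption \ref{as:psi} hold, and let the quadrature rules converge with rates $\alpha$ and $\alpha_b$. Then
\begin{equation}\label{eqn:estimate}
\begin{aligned}
\E\leq\E_{\bm\Phi}+\frac{1}{\sqrt{\lmin}}\Bigg(&\|f\|_{L^2(\Omega)}\sum_{i=1}^N\|\psi_i-\hpsi_i\|_{L^2(\Omega)}
+C_\Omega\|\eta\|_{L^2(\Gamma_\eta)}\sum_{i=1}^N\|\psi_i-\hpsi_i\|_{H^1(\Omega)}\\
&+C_{\widehat{\bm\Psi}}\big(N_s^{-\alpha}+N_b^{-\alpha_b}\big)\Bigg),
\end{aligned}
\end{equation}
where $C_\Omega$ is the constant in \eqref{eqn:trace} and $C_{\widehat{\bm\Psi}}=\max\big(\sum_iC_i^f,\ \sum_iC_i^\eta\big)$.
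\end{theorem}

\begin{proof}
Write $e=\bar u-\hat u=\sum_ic_i\phi_i$. Since $\lmin c_i^2\leq\bm c^\top\M\bm c=\|e\|_\dagger^2$ for each $i$, we have
\begin{equation}\label{eqn:energy}
\|e\|_\dagger^2=\sum_{i=1}^Nc_i\,(e,\phi_i)_\dagger\leq\frac{\|e\|_\dagger}{\sqrt{\lmin}}\sum_{i=1}^N|(e,\phi_i)_\dagger|.
\end{equation}
Hence $\E\leq\E_{\bm\Phi}+\|e\|_\dagger\leq\E_{\bm\Phi}+\lmin^{-1/2}\sum_i|(e,\phi_i)_\dagger|$. Now $(\bar u,\phi_i)_\dagger=\ell(\psi_i)$ by \eqref{eqn:adjoint} and \eqref{eqn:pg}, while $(\hat u,\phi_i)_\dagger=\sum_jM_{ij}\ell_h(\Nn_j)=\ell_h(\hpsi_i)$ by \eqref{eqn:network}. Subtracting gives
\begin{equation}\label{eqn:moment}
(e,\phi_i)_\dagger=(f,\psi_i-\hpsi_i)+(\eta,\psi_i-\hpsi_i)_{\Gamma_\eta}+(\ell-\ell_h)(\hpsi_i).
\end{equation}
By the Cauchy-Schwarz inequality, \eqref{eqn:trace} and \eqref{eqn:quad},
\[
|(e,\phi_i)_\dagger|\leq\|f\|_{L^2(\Omega)}\|\psi_i-\hpsi_i\|_{L^2(\Omega)}
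+C_\Omega\|\eta\|_{L^2(\Gamma_\eta)}\|\psi_i-\hpsi_i\|_{H^1(\Omega)}
+C_i^fN_s^{-\alpha}+C_i^\eta N_b^{-\alpha_b}.
\]
Summing over $i$ proves \eqref{eqn:estimate}.
\end{proof}

The constants $C_\Omega$ and $C_{\widehat{\bm\Psi}}$ are exactly those obtained in \cite{charles}. The rest of this note records by-products of the argument, none of which is needed for Theorem \ref{thm:error}.

\begin{remark}
Because $\M$ is never inverted, the $\phi_i$ may be any finite family spanning $\Vb\neq\{0\}$. Indeed, $\sum_ic_i\phi_i=0$ if and only if $\bm c\in\ker\M$, so the coefficient vector of $e$ can be chosen orthogonal to $\ker\M$. The proof then applies unchanged, with $\lmin$ the smallest nonzero eigenvalue of $\M$.
\end{remark}

\subsection{A basis-independent estimate}

The eigenvalue $\lmin$ and the sums in \eqref{eqn:estimate} arise only because the weighting functions are estimated one at a time. To treat them together, let the $\phi_i$ be a basis, and for $v=\sum_ic_i\phi_i$ put
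\[
Tv=\sum_{i=1}^Nc_i\psi_i,\qquad\qquad \widehat Tv=\sum_{i=1}^Nc_i\hpsi_i=\sum_{j=1}^N(v,\phi_j)_\dagger\,\Nn_j .
\]
Here $Tv$ is the unique solution in $\V$ of $a(w,Tv)=(w,v)_\dagger$ for all $w\in\V$, and $\widehat T$ is determined by the kernel $\sum_j\phi_j(\x)\Nn_j(\bm y)$ of the network. Neither map changes when the same network is written in another basis of $\Vb$. With maxima taken over $v\in\Vb$ with $\|v\|_\dagger=1$, define
\[
\delta_0=\max_v\|(T-\widehat T)v\|_{L^2(\Omega)},\qquad
\delta_1=\max_v\|(T-\widehat T)v\|_{H^1(\Omega)},\qquad
\delta_h=\max_v|(\ell-\ell_h)(\widehat Tv)|.
\]
Measuring the defect of the weighting functions uniformly over the trial space is in the spirit of the approximate symmetrization of \cite{barrett}.

\begin{proposition}\label{prop:sharp}
Under the hypotheses of Theorem \ref{thm:error},
\begin{equation}\label{eqn:sharp}
\E\leq\E_{\bm\Phi}+\delta_0\|f\|_{L^2(\Omega)}+C_\Omega\,\delta_1\|\eta\|_{L^2(\Gamma_\eta)}+\delta_h ,
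\end{equation}
and each term is at most its counterpart in \eqref{eqn:estimate}. If $\eta=0$ and $\ell_h$ is replaced by exact integration, then the supremum of $\|\bar u-\hat u\|_\dagger$ over $\|f\|_{L^2(\Omega)}=1$ equals $\delta_0$.
\end{proposition}

\begin{proof}
By linearity, \eqref{eqn:moment} extends to
\begin{equation}\label{eqn:dual}
(e,v)_\dagger=\ell\big((T-\widehat T)v\big)+(\ell-\ell_h)(\widehat Tv)\qquad\forall\ v\in\Vb.
\end{equation}
If $e=0$, then \eqref{eqn:sharp} is clear. Otherwise take $v=e/\|e\|_\dagger$, apply the Cauchy-Schwarz inequality and \eqref{eqn:trace}, and use $\E\leq\E_{\bm\Phi}+\|e\|_\dagger$. The comparison with \eqref{eqn:estimate} follows from the triangle inequality and \eqref{eqn:quad}, since the coefficients of a unit vector $v$ satisfy $|c_i|\leq\lmin^{-1/2}$.

In the last case, \eqref{eqn:dual} reads $(e,v)_\dagger=(f,(T-\widehat T)v)$. Take the supremum over unit $f$ and unit $v$. The left side gives $\sup_f\|e\|_\dagger$, and the right side gives $\delta_0$.
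\end{proof}

\section{An Example}\label{sec:example}

We use the one-dimensional diffusion problem and trial basis of \cite{charles}, for which the errors can be computed exactly. Let $\Omega=(0,1)$, $\V=H^1_0(\Omega)$ and $a(u,w)=\kappa(u',w')$ with $\kappa>0$, and let $\|\cdot\|_\dagger$ be the $L^2$ norm. Then
\[
\phi_j=\sqrt2\sin(j\pi x),\qquad\psi_j=\frac{\phi_j}{\kappa j^2\pi^2},\qquad\M=\bm I.
\]
Suppose that the network outputs are $\Nn_j=\hpsi_j=\psi_j-\varepsilon_j\phi_j$ with $\varepsilon_j\geq0$, and that $f=\sum_{j=1}^Nf_j\phi_j$. Then $u\in\Vb$, so $\E_{\bm\Phi}=0$.

Take the composite midpoint rule with $N_s>N$ equal cells. It is exact for $\cos(m\pi x)$ when $m$ is an integer with $0\leq m<2N_s$, and hence for every product $\phi_i\phi_j$. The quadrature terms may therefore be taken to be zero, and \eqref{eqn:moment} gives
\[
u-\hat u=\sum_{j=1}^N\varepsilon_jf_j\phi_j .
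\]
The right sides of \eqref{eqn:estimate} and \eqref{eqn:sharp} are $\|f\|_{L^2(\Omega)}\sum_j\varepsilon_j$ and $\|f\|_{L^2(\Omega)}\max_j\varepsilon_j$, respectively.
\begin{itemize}
\item If $f=\phi_1$ and only $\varepsilon_1$ is nonzero, then \eqref{eqn:estimate} is an equality. Thus its factor $1/\sqrt{\lmin}$ cannot be replaced by $c/\sqrt{\lmin}$ with $c<1$, for any $N$.
\item If $\varepsilon_j=\varepsilon>0$ for all $j$, then $\E=\varepsilon\|f\|_{L^2(\Omega)}$. In this case \eqref{eqn:sharp} is an equality, while the bound \eqref{eqn:estimate} is $N$ times as large.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}

We have proved the PG-VarMiON error estimate of Charles et al.\ under its original hypotheses and with its original constants. The proof consists of two observations:
\begin{itemize}
\item The inner products of $\bar u-\hat u$ with the trial functions bound its norm, by \eqref{eqn:energy}.
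\item By the definition of the network, these inner products are the errors in the load, as in \eqref{eqn:moment}.
\end{itemize}
The same argument covers redundant trial families and identifies the worst-case effect of inexact weighting functions on the response to a source. Like the original theorem, these estimates hold for any fixed network parameters. They do not address how small training makes the error in the weighting functions.

\end{document}
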